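# On the limits of correlation corrections for illiquid stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocorrelations of an illiquid stock can be corrected by dividing them by probabilities of observing price changes. We study the worst-case $L^1$ norm of the Bartlett spectrum of the first $m$ corrected autocorrelations. This norm equals one for a genuine autocorrelation function. The worst case is taken over stationary mixing returns that are non-zero with probability $p$, and whose zero indicators have absolute autocorrelations at most $\delta\in(0,p/2]$. As $m$ grows, it tends to $1/(2p-1)$ if $p>1/2$, has order $\log m$ if $p=1/2$, and grows polynomially if $p<1/2$. The constant and the exponent are determined to first order as $\delta\to0$. When price changes consist of an exogenous signal and a noise of relative variance $\eta\le1$, every estimator based on the usual autocovariances and the zeros amplifies the noise at these rates in the worst case, until its bias is of order one. In contrast, for $\delta\le p^3/40$ and any fixed $m$, a trace norm fit has large sample error at most $\min(2,40\eta/p)$, which is optimal up to an absolute constant. Extensions to time-varying variance and liquidity are given.

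*JEL Classification:* C13; C22; C58.

## 1 Introduction

The daily returns $r_t$ of an illiquid stock are often exactly zero, and this distorts their correlogram. Let $a_t$ be the indicator of $r_t\ne0$. The classical remedy is the amplitude modulation method of Parzen (1963), Dunsmuir and Robinson (1981) and Stoffer and Toloi (1992). For centered stationary returns, it estimates

$$\rho_\epsilon(h)=corr(r_t,r_{t-h})\,\frac{P(a_t=1)}{P(a_ta_{t-h}=1)}.\tag{1}$$

Raïssi (2020) calls the sample version of (1) the "pr" correction. He also constructs a "vpr" correction, which remains consistent when the variance and the liquidity both vary over time, and he proposes $\rho_\epsilon$ as a basis for ARMA specification. His only requirement on the level of liquidity is that the probabilities $P(a_ta_{t-h}=1)$ stay above a positive constant.

That requirement makes the division harmless at each lag. However, a linear model or a trading filter combines many lags, and so depends on the spectrum implied by $\rho_\epsilon$. We ask how far the method can be pushed for this purpose. The answer changes when half of the returns are zero.

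Write $p=P(a_t=1)$ and $q=1-p$, and suppose that the autocorrelations of $(a_t)$ are at most $\delta\le p/2$ in absolute value. Let $A_m$ be the largest possible $L^1$ norm of the Bartlett spectrum of the first $m$ corrected autocorrelations, for stationary mixing returns. We prove that

$$A_m\to\frac1{2p-1}\ \ (p>\tfrac12),\qquad A_m\approx\frac{\log m}{\log(1/\delta)}\ \ (p=\tfrac12),\qquad \frac{\log A_m}{\log m}\approx\frac{\log(q/p)}{2\log(1/\delta)}\ \ (p<\tfrac12).$$

Here $\approx$ means that the upper and lower limits of the ratio, as $m\to\infty$, both tend to one as $\delta\to0$. The divergence thus occurs even when every denominator in (1) is close to $p^2$.

We then turn these examples into a lower bound for estimation. Suppose that price changes are an exogenous signal plus a small microstructure noise. Every estimator based on the usual autocovariances and the zeros amplifies the noise at the above rates in the worst case, until its bias is of order one. Hence no better rescaling can remove the threshold. Other estimators can: for $\delta\le p^3/40$, a trace norm fit attains the optimal amplification order $1/p$, whatever the number of lags.

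Several earlier results are related to ours. Bahamonde, Doukhan and Moulines (2010) and Guillaumin et al. (2017) study spectral estimation for modulated series, and Patilea and Raïssi (2021) treat powers of illiquid returns. The periodic sampling scheme of Parzen (1963) already requires more than half of the data, but for a different reason: otherwise some denominator in (1) vanishes.

The mechanism behind our examples is due to Wiener and Pitt (1938). A measure may fail to have a convolution inverse although its Fourier transform is bounded away from zero. The use of measures with mutually singular convolution powers for this purpose is classical (see Graham and McGehee (1979)). For measures of norm at most one, Nikolski (1999) showed that a lower bound of $1/2$ on the modulus of the transform does not control the inverse. Ohrysko (2026) showed that any larger bound does. These results concern arbitrary measures. In our problem the divisor must come from a binary process, the numerator must come from returns that vanish with this process, and the size of the quotient is needed as a function of $m$. We are not aware of earlier lower bounds under these constraints.

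### 1.1 An example with half of the returns equal to zero

Let $(u_t)$ and $(u_t')$ be independent stationary sequences of symmetric signs, with common autocorrelation function $x(h)$, and put $r_t=(u_t+u_t')/2$. Then $p=1/2$, $P(a_ta_{t-h}=1)=\{1+x(h)^2\}/4$, and

$$\rho_\epsilon(h)=\frac{2x(h)}{1+x(h)^2}.$$

If $u_t$ is the sign of $z_t+z_{t-1}$, with $(z_t)$ iid standard Gaussian, then $x(1)=1/3$. We get $\rho_\epsilon(1)=3/5$ and $\rho_\epsilon(h)=0$ for $h\ge2$. No stationary process has this correlogram.

More generally, $\rho_\epsilon=2x-2x^3+2x^5-\cdots$ at lags where $|x|<1$. Each power of $x$ is an autocorrelation function. If many of them have nearly disjoint spectra, their contributions add up instead of cancelling. The main work below is to find how many such terms can be separated with $m$ lags.

Section 2 sets out the assumptions. The size of the corrected correlogram is determined in Section 3, and the consequences for estimation are drawn in Section 4. Section 5 concludes. The proofs follow the references.

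We observe $r_1,\dots,r_n$. All lag sequences are real and even, and "psd" stands for positive semidefinite. The matrix $T(x)$ has entries $x(i-j)$, $0\le i,j\le m$. We write $\|\cdot\|_*$ for the trace norm (the sum of the singular values), $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The subscripts $+$ and $-$ denote the positive and negative parts of a function or of a symmetric matrix.

## 2 The theoretical framework

As in Raïssi (2020), let $r_t=\sigma_t\epsilon_t$ with $\sigma_t$ deterministic. The dependence on $n$ is left implicit. Since $m$ will vary, the conditions are imposed at all lags.

**Assumption 1** (Time-varying variance and probabilities). We have $\sigma_t=v(t/n)$, where $v$ is positive, bounded and piecewise Lipschitz on $(0,1]$. There are measurable functions $g_h\ge c>0$, $h\ge0$, such that for almost every $s$, $P(a_ta_{t-h}=1)\to g_h(s)$ whenever $t/n\to s$.

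**Assumption 2** (Constant correlations of the price changes). We have $E(\epsilon_t|a_t=1)=0$. The quantities $\rho_\epsilon(h)=E(\epsilon_t\epsilon_{t-h}|a_ta_{t-h}=1)$ depend on neither $t$ nor $n$, and $\rho_\epsilon(0)=1$.

**Assumption 3** (Weak dependence). We have $\sup_{t,n}E|\epsilon_t|^{2+\nu}<\infty$ for some $\nu>0$. The $\alpha$-mixing coefficients of $(\epsilon_t)$ tend to zero, uniformly in $t$ and $n$.

For stationary returns, the sequence in Assumption 2 is (1). Our stationary lower bounds hold within the following restricted class. For $0<p<1$ and $0<\delta\le p/2$, let $\mathcal R(p,\delta)$ consist of the centered, strictly stationary and geometrically $\alpha$-mixing processes $(r_t)$, with moments of all orders, such that

$$P(a_t=1)=p,\qquad |corr(a_t,a_{t-h})|\le\delta\quad\text{for all }h\ne0.$$

On this class $g_h\ge p^2/2$, and both corrections of Raïssi (2020) converge to $\rho_\epsilon$.

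To treat $m\ge1$ lags jointly, introduce the Bartlett weights $w_m(h)=\{1-|h|/(m+1)\}_+$, and set

$$f_x(\lambda)=\sum_hw_m(h)x(h)e^{2\pi ih\lambda},\qquad \|x\|_m=\int_0^1|f_x(\lambda)|\,d\lambda .$$

The function $f_x$ is nonnegative when $T(x)$ is psd. From this and Parseval's identity,

$$\|x\|_m=x(0)\ \text{ if $T(x)$ is psd},\qquad \|x\|_m^2\le\sum_{|h|\le m}x(h)^2\ \text{ for every }x.\tag{2}$$

**Remark 2.1.** If $\rho(0)=1$, then $\|\rho\|_m$ equals one plus twice the negative mass of the spectrum $f_\rho$. For two correlograms, $\|\rho-\rho'\|_m$ bounds the difference between the variances that $f_\rho$ and $f_{\rho'}$ assign to any linear filter with gain at most one.

## 3 The size of the corrected correlogram

### 3.1 The stationary case

Define

$$A_m=A_m(p,\delta)=\sup_{\mathcal R(p,\delta)}\|\rho_\epsilon\|_m,\qquad \ell=\frac{\log m}{2\log(1/\delta)}.$$

The upper bounds follow from a standard Neumann series argument.

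**Proposition 3.1.** *For $0<p<1$, $0<\delta\le p/2$ and $m\ge1$,*

$$A_m\le\bar A_m:=\begin{cases}1/(2p-1),&p>1/2,\\ 2\ell+10,&p=1/2,\\ \left(\frac1{q-p}+\frac4p\right)(q/p)^{\ell+1},&p<1/2.\end{cases}$$

Our main result is that these bounds are essentially attained.

**Proposition 3.2.** *(a) If $1/2<p<1$, then $A_m\to1/(2p-1)$ as $m\to\infty$, for every $\delta\in(0,p/2]$.*

*(b) Let $0<p\le1/2$ and $0<\varsigma<1$. There is $\delta_0(p,\varsigma)>0$ such that, for $0<\delta\le\delta_0$ and $m\ge m_0(p,\varsigma,\delta)$,*

$$A_m\ge2(1-\varsigma)\ell\quad\text{if }p=1/2,\qquad A_m\ge(q/p)^{(1-\varsigma)\ell}\quad\text{if }p<1/2.$$

*These lower bounds are obtained with returns bounded by $\sqrt2$.*

Since $A_m$ is nondecreasing in $\delta$, the growth is logarithmic at $p=1/2$, and polynomial below it, for every $\delta\in(0,p/2]$.

**Remark 3.1.** The divergence is a failure of uniformity. For a fixed geometrically mixing process, $\|\rho_\epsilon\|_m$ is bounded in $m$ by (2). Our examples, and their mixing rates, depend on $m$. They switch between $O(\log m)$ regimes, each with its own trading cycle.

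### 3.2 The non stationary case

When liquidity varies, the relevant level is that of the most liquid period. Let $p^*$ be the essential supremum of $g_0$.

**Proposition 3.3.** *(a) Under Assumptions 1 and 2, if $p^*>1/2$, then $\|\rho_\epsilon\|_m\le1/(2p^*-1)$ for all $m$.*

*(b) Let $v$ be as in Assumption 1, and let $g_0$ be piecewise Lipschitz with $\inf g_0>0$ and $p^*<1$. Every sequence $\rho_\epsilon$ arising in $\mathcal R(p^*,\delta)$ also arises from a process that fulfills Assumptions 1–3 with these functions $v$ and $g_0$.*

Hence the lower bounds of Proposition 3.2 hold, with $p=p^*$, for each such pair of variance and liquidity paths.

**Remark 3.2.** Five of the ten Chilean stocks in Table 1 of Raïssi (2020) have fewer than 50% zero returns. Since $p^*\ge\int g_0$, part (a) gives bounds ranging from 1.05 (Aguas) to 5.04 (Provida), up to sampling error. The other five have between 50.8% and 72.1% zeros. For them, the average liquidity gives no bound that is uniform in $m$.

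## 4 How far the correction can be improved

If the zeros simply mask an independent stationary signal, then $\rho_\epsilon$ is the autocorrelation function of that signal. We now allow a small departure from this situation. The next assumption replaces Assumption 2.

**Assumption 4** (Exogenous signal and small noise). We have $\epsilon_t=a_t(y_t+e_t)$. The signal $(y_t)$ is centered, stationary and independent of $a=(a_t)$, with unit variance and autocorrelation function $\rho_y$. The noise is square integrable, with $E(y_se_t|a)=0$ for all $s,t$, and $E(e_t^2|a_t=1)\le\eta$, where $0<\eta\le1$.

The noise may be serially correlated and may depend on the trading dates, like a bid-ask bounce (Roll (1984)) evolving in transaction time. The aim is to estimate $\rho_y$. Let $\mathcal R_\eta(p,\delta)$ be the set of models that fulfill Assumption 4, with $(a_t,y_t,e_t)$ stationary, $\sigma_t$ an arbitrary positive constant, and $(r_t)\in\mathcal R(p,\delta)$.

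We call an estimator *correlogram based* if, on this class, it converges in probability to a limit $\rho^\infty$ determined by the autocovariances of $(r_t)$ at all lags and by the law of $(a_t)$. This covers the "pr" and "vpr" corrections. It also covers their continuous transformations, such as the projection on the psd sequences. The *maximal bias* of such an estimator is the supremum of $\|\rho^\infty-\rho_y\|_m$ over $\mathcal R_\eta(p,\delta)$.

**Proposition 4.1.** *Let $0<p<1$, $0<\delta\le p/2$ and $0<\eta\le1$.*

*(a) The maximal bias of the "pr" and "vpr" corrections is at most $\eta(1+\bar A_m)$.*

*(b) Let $m'=\lfloor(m+1)/4\rfloor-1\ge1$, and suppose that $A_{m'}>4$. Every correlogram based estimator has maximal bias at least*

$$\tfrac1{16}\min(2,\ \eta A_{m'}).$$

In particular, for $p\le1/2$ and any $\eta>0$, the maximal bias is at least $1/8$ once $m$ is large enough.

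To do better, we avoid pooling products $r_tr_{t-h}$ that come from different patterns of zeros. Let $\mathbf r_t=(r_t,\dots,r_{t-m})'$ and $S_t=\{0\le j\le m:a_{t-j}=1\}$. For nonempty $S\subset\{0,\dots,m\}$, let $\Pi_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere, and put

$$\widehat C_S=\frac1n\sum_{t=m+1}^n\mathbf r_t\mathbf r_t'\,1_{\{S_t=S\}},\qquad\hat\beta_S=\frac{\operatorname{tr}\widehat C_S}{|S|}.$$

Define $\hat\rho_{tr}$ as a minimizer of

$$\widehat Q(\rho)=\sum_{S\ne\emptyset}\big\|\widehat C_S-\hat\beta_S\,\Pi_ST(\rho)\Pi_S\big\|_*$$

subject to $\rho(0)=1$ and $T(\rho)$ psd. This is a convex program and involves no bandwidth. The robustness of minimum distance fits is a known principle (Donoho and Liu (1988)). What must be shown here is that deleting rows and columns preserves a fixed share of the trace norm, whatever the dimension.

Let $\mu(s)=\max\{\mu_1(s),\mu_2(s)\}$, where

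$$\mu_1=g_0-\sqrt{\frac{g_0-\inf_hg_h}2},\qquad \mu_2=\begin{cases}g_0^2/10,&\text{if }\sup_{h\ge1}|g_h-g_0^2|\le g_0^4(1-g_0)/40,\\0,&\text{otherwise.}\end{cases}$$

**Proposition 4.2.** *Suppose that Assumptions 1, 3 and 4 hold, and that $\int_0^1v^2\mu>0$. For every fixed $m$, as $n\to\infty$,*

$$\|\hat\rho_{tr}-\rho_y\|_m\le4\eta\,\frac{\int_0^1v^2(s)g_0(s)\,ds}{\int_0^1v^2(s)\mu(s)\,ds}+o_p(1).$$

*In particular, on $\mathcal R_\eta(p,\delta)$ with $\delta\le p^3/40$, the error is at most $\min(2,40\eta/p)+o_p(1)$.*

**Remark 4.1.** The term $\mu_1$ allows for strongly dependent zeros. In the stationary case it is positive when $p\ge1/2$, under the sole condition $g_h\ge c$. It is also positive when $p>1/3$ and the autocorrelations of $(a_t)$ are nonnegative. On $\mathcal R_\eta(1/2,\delta)$, it gives the bound $20\eta$ for all $\delta\le1/4$.

No estimator can improve on the order $\min(1,\eta/p)$.

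**Proposition 4.3.** *For $0<p<1$, $0<\delta\le p/2$ and $0<\eta\le1$, there are two models in $\mathcal R_\eta(p,\delta)$, with iid $(a_t)$, in which $(r_t)$ has the same law and whose signals satisfy*

$$\|\rho_y-\rho_y'\|_m\ge\frac2\pi\min(1,\eta/p)\quad\text{for all }m\ge1.$$

*Hence, for every $n$, any estimator has error at least $\pi^{-1}\min(1,\eta/p)$ with probability at least $1/2$ in one of them.*

## 5 Conclusion

A lower bound on the probabilities of two price changes justifies the correction of each autocorrelation, but it does not control the implied spectrum. For stationary returns, worst-case control that is uniform in the number of lags holds exactly when more than half of the returns are non-zero. At or below one half, no correlogram based estimator withstands a small noise uniformly in the number of lags. When the zeros are sufficiently weakly correlated, a trace norm fit removes this loss and has the optimal order of bias.

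Two questions remain. The fit uses up to $2^{m+1}-1$ patterns, and we have established only its large sample behavior for fixed $m$. We also do not know whether a bound free of $m$ can be achieved for every $p$ under the sole condition $g_h\ge c$.

## Proofs

We write $\mathbb T=\mathbb R/\mathbb Z$. The Fejér kernel $F_m(\lambda)=\sum_hw_m(h)e^{2\pi ih\lambda}$ is nonnegative and has integral one.

**Proof of Proposition 3.1.** Put $X(h)=corr(a_t,a_{t-h})$ and $Y(h)=corr(r_t,r_{t-h})$. Since $g_h=p\{p+qX(h)\}$, for any integer $d\ge0$ we have

$$\rho_\epsilon=\frac Y{p+qX}=\frac1p\sum_{k<d}\Big(-\frac qp\Big)^kYX^k+\frac{Y(-qX/p)^d}{p+qX}.\tag{3}$$

Products of psd sequences are psd, so $\|YX^k\|_m=1$ by (2). If $p>1/2$, letting $d\to\infty$ gives the bound $p^{-1}\sum_k(q/p)^k=1/(2p-1)$. This does not use the restriction on $X(h)$.

If $p\le1/2$, take $d=\lceil\ell\rceil$, so that $\delta^d\le m^{-1/2}$. The last term of (3) has modulus $(q/p)^d$ at $h=0$, and at most $(2/p)(q\delta/p)^d$ elsewhere. By (2), its norm is at most $(1+2\sqrt2/p)(q/p)^d$. Therefore

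$$\|\rho_\epsilon\|_m\le\frac1p\sum_{k<d}(q/p)^k+\frac4p(q/p)^d\le\bar A_m .$$

The only properties of $Y$ used here are that it is psd and that $Y(0)=1$. ∎

**Proof of Proposition 3.2.** Fix $p$ and $\varsigma,\vartheta\in(0,1)$. We take $\delta$ below a threshold that depends only on these three numbers, and then let $m\to\infty$. The symbols $o$ and $O$ refer to this limit.

*Step 1: the process.* Define on $\mathbb T$

$$\kappa(\theta)=\sum_{k\ne0}b_ke^{2\pi ik\theta},\qquad b_k=\frac{\sin^2(\pi kp)}{\pi^2k^2pq}.$$

The intersection of the arcs $[0,p)$ and $[0,p)+\theta$ has length $p^2+pq\kappa(\theta)$. In particular $\sum b_k=1$, $|\kappa|\le1$ and $\int\kappa=0$.

Let $N=\lceil16\log m/(p\delta^2)\rceil$ and $\varrho=1-m^{-3}$. Given $\omega=(\omega_1,\dots,\omega_N,\omega_1',\dots,\omega_N')\in\mathbb T^{2N}$, consider the following Markov chain on $\{1,\dots,N\}\times\mathbb T^2$. With probability $\varrho$, it moves from $(I,U,U')$ to $(I,U+\omega_I,U'+\omega_I')$. Otherwise it is redrawn from the uniform distribution. The uniform distribution is invariant, and the stationary chain has mixing coefficients at most $\varrho^h$. Set

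$$r_t=\sqrt2\,1_{[0,p)}(U_t)\cos(2\pi U_t').$$

For $\theta=(\theta_1,\dots,\theta_N,\theta_1',\dots,\theta_N')$, let

$$X(\theta)=\frac1N\sum_{j=1}^N\kappa(\theta_j),\qquad Y(\theta)=\frac1N\sum_{j=1}^N\{p+q\kappa(\theta_j)\}\cos(2\pi\theta_j').$$

Both functions have nonnegative Fourier coefficients that sum to one. Conditioning on whether a redraw occurs between the two dates gives, for $h\ge0$,

$$corr(a_t,a_{t-h})=\varrho^hX(h\omega),\qquad\rho_\epsilon(h)=\frac{\varrho^hY(h\omega)}{p+q\varrho^hX(h\omega)}.\tag{4}$$

Now draw $\omega$ uniformly. For $h\ne0$ the point $h\omega$ is uniform, and Hoeffding's inequality yields

$$P(|X(h\omega)|>\delta)\le2e^{-N\delta^2/2}\le2m^{-8/p}.\tag{5}$$

Let $\Omega$ be the event that $|X(h\omega)|\le\delta$ for $1\le h\le m^4$. Then $P(\Omega)\to1$. For $h>m^4$ we have $\varrho^h\le e^{-m}\le\delta$. Hence every $\omega\in\Omega$ defines a member of $\mathcal R(p,\delta)$.

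*Step 2: two approximations.* Let $K=\lceil\log m/\log(p/\delta)\rceil$ and $u_0=(2/p)\log m$. Define on $\mathbb T^{2N}$

$$G_1=\frac Yp\sum_{j<K}(-qX/p)^j,\qquad G_2=Y\int_0^{u_0}e^{-u(p+qX)}du.$$

On $\{|X|\le\delta\}$, both are within $2/(pm)$ of $Y/(p+qX)$. With hats denoting Fourier coefficients, for small $\delta$ and large $m$,

$$\sup|G_1|\le\Lambda:=\sum_{\mathbf k}|\widehat G_1(\mathbf k)|\le Kp^{-K}\le m^{\varsigma/8}.$$

Moreover $\sup|G_2|\le u_0m^{2/p}$. Using (5) on the set $\{|X|>\delta\}$, we obtain

$$\|G_1-G_2\|_{L^2(\mathbb T^{2N})}=O(1/m).\tag{6}$$

*Step 3: from Fourier coefficients to the spectrum.* We claim that, for any deterministic $W\subset\mathbb Z^{2N}$ with $|W|\le m^{1-\varsigma/2}$,

$$A_m\ge(1-o(1))\,\Sigma-o(1),\qquad\text{where }\ \Sigma=\sum_{\mathbf k\in W}|\widehat G_2(\mathbf k)|.\tag{7}$$

The Bartlett spectrum of the sequence $h\mapsto G_1(h\omega)$ is

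$$f_1(\lambda)=\sum_{\mathbf k}\widehat G_1(\mathbf k)F_m(\lambda+\mathbf k\cdot\omega).$$

Let $z_{\mathbf k}(\lambda)$ be the modulus of the term with index $\mathbf k$. Put $J=[-m^{\varsigma/4-1},m^{\varsigma/4-1}]$, so that $\int_JF_m\to1$. Let $J_{\mathbf k}=J-\mathbf k\cdot\omega$ and $\mathcal J=\bigcup_{\mathbf k\in W}J_{\mathbf k}$.

At any $\lambda$, each of the numbers $z_{\mathbf k}-\sum_{\mathbf l\ne\mathbf k}z_{\mathbf l}$ is at most $|f_1|$, and at most one of them is positive. It follows that

$$\int_{\mathcal J}|f_1|\ge\Big(\int_JF_m\Big)\sum_{\mathbf k\in W}|\widehat G_1(\mathbf k)|-\sum_{\mathbf k\in W}\sum_{\mathbf l\ne\mathbf k}\int_{J_{\mathbf k}}z_{\mathbf l}.$$

For $\mathbf l\ne\mathbf k$, the point $(\mathbf l-\mathbf k)\cdot\omega$ is uniform on $\mathbb T$. The double sum therefore has expectation at most $|W||J|\Lambda\le2m^{-\varsigma/8}$. By Markov's inequality, we can fix $\omega\in\Omega$ for which it is $o(1)$.

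For this $\omega$, (4) and Step 2 give $\rho_\epsilon(h)-G_1(h\omega)=O(1/m)$, uniformly in $1\le|h|\le m$. At $h=0$ the difference is at most $1+\Lambda$ in modulus. Hence, by (2),

$$\int_{\mathcal J}|f_{\rho_\epsilon}-f_1|\le|W||J|(1+\Lambda)+O(m^{-1/2})=o(1).$$

Finally, (6) and the Cauchy-Schwarz inequality give $\sum_W|\widehat G_1-\widehat G_2|=O(m^{-1/2})$. This proves (7).

*Step 4: the choice of $W$.* Let $\phi_k(s)$ and $\psi_k(s)$ be the Fourier coefficients of $e^{-s\kappa}$ and $(p+q\kappa)e^{-s\kappa}$. They are real, since $\kappa$ is even. For $k\in\mathbb Z^N$ and the $i$th unit vector $\mathbf e_i$ of $\mathbb Z^N$,

$$\widehat G_2(k,\pm\mathbf e_i)=\frac1{2N}\int_0^{u_0}e^{-pu}\,\psi_{k_i}(s)\prod_{j\ne i}\phi_{k_j}(s)\,du,\qquad s=\frac{qu}N\le\frac{\delta^2}8.\tag{8}$$

Choose a finite set $B\subset\{k\neq0:b_k>0\}$ with $\sum_Bb_k\ge\vartheta$. Jensen's inequality gives $\phi_0\ge1$. Expanding at $s=0$ shows that, for small $\delta$ and all $k\in B$,

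$$\phi_k(s)\le-\vartheta sb_k,\qquad\psi_0(s)\ge\vartheta p,\qquad\psi_k(s)\ge\vartheta qb_k.\tag{9}$$

If $p=1/2$, more is true. Then $b_k=0$ for even $k$, so $\kappa(\theta+1/2)=-\kappa(\theta)$. Consequently

$$\phi_k(s)=(-1)^ke^sP(\xi=k)\quad\text{for all }k\in\mathbb Z,\tag{10}$$

where $\xi$ is compound Poisson, with mean number of jumps $s$ and jump distribution $(b_k)$.

Let $d=\lfloor(1-\varsigma)\ell\rfloor$. Let $\mathcal K$ be the set of vectors of $\mathbb Z^{N-1}$ that have at most $d$ non-zero entries and satisfy the following condition.

- If $p\ne1/2$, all non-zero entries belong to $B$.
- If $p=1/2$, then $\sum_j\log(1+|k_j|)\le C_0d$, where $C_0=1+\sum_kb_k\log(1+|k|)<\infty$.

Let $W$ consist of the $(k,\pm\mathbf e_i)$ with $1\le i\le N$, $k_i\in B\cup\{0\}$ and $(k_j)_{j\ne i}\in\mathcal K$.

A given set of $d$ coordinates supports at most $(|B|+1)^d$ members of $\mathcal K$ in the first case. It supports at most $e^{2C_0d}\{\sum_{k\in\mathbb Z}(1+|k|)^{-2}\}^d$ in the second. Thus $|W|\le2N(|B|+1)(CN/d)^d$, and $N/d\le C\delta^{-2}\log(1/\delta)$ for large $m$. Here and in the next display, $C$ denotes constants free of $\delta$ and $m$. For small $\delta$ and large $m$,

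$$\log|W|\le\frac{(1-\varsigma)\log m}{2\log(1/\delta)}\Big\{2\log\frac1\delta+\log\log\frac1\delta+C\Big\}+O(\log\log m)\le(1-\varsigma/2)\log m,$$

so (7) applies.

By (9) and (10), the integrand in (8) does not change sign for any member of $W$. Since $\sum_{k\in B\cup\{0\}}\psi_k\ge\vartheta^2$, we get

$$\Sigma\ge\vartheta^2\int_0^{u_0}e^{-pu}\sum_{k\in\mathcal K}\prod_{j=1}^{N-1}|\phi_{k_j}(s)|\,du.\tag{11}$$

*Step 5: the case $p\ne1/2$.* For small $\delta$ we have $N-d\ge\vartheta N$. By (9), the sum in (11) is at least

$$\sum_{j\le d}\binom{N-1}j(\vartheta^2s)^j\ge\sum_{j\le d}\frac{(\vartheta^3qu)^j}{j!}.$$

Markov's inequality for the gamma distribution gives, for $j\le d$, small $\delta$ and large $m$,

$$\int_0^{u_0}e^{-pu}\frac{u^j}{j!}\,du\ge p^{-j-1}\Big(1-\frac{d+1}{2\log m}\Big)\ge\vartheta p^{-j-1}.$$

Therefore

$$\Sigma\ge\frac{\vartheta^3}p\sum_{j=0}^d(\vartheta^3q/p)^j .$$

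If $p>1/2$, then (7) yields $\liminf A_m\ge\vartheta^3/(p-\vartheta^3q)$ for small $\delta$, and hence for every $\delta$ by monotonicity. Letting $\vartheta\to1$ and using Proposition 3.1 proves (a). If $p<1/2$, keep only the term $j=d$. Running the argument with $\varsigma/2$ in place of $\varsigma$, and with $\vartheta$ close to one, proves (b) in this case.

*Step 6: the case $p=1/2$.* Here $Ns=pu$. By (10), the integrand in (11) equals

$$e^{-s}P\{(\xi_1,\dots,\xi_{N-1})\in\mathcal K\},$$

where the $\xi_j$ are independent copies of $\xi$. Their total number of jumps is Poisson with mean at most $u/2$. Uniformly in $u\le2\vartheta d$, it is at most $d$ with probability $1-o(1)$.

On that event, the subadditivity of $\log(1+|\cdot|)$ bounds $\sum_j\log(1+|\xi_j|)$ by a sum of $d$ iid nonnegative variables with mean $C_0-1$. By the law of large numbers, the displayed probability tends to one, uniformly in $u\le2\vartheta d$.

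For small $\delta$ we have $2\vartheta d\le u_0$ and $e^{-s}\ge\vartheta$. Thus $\Sigma\ge(2-o(1))\vartheta^4d$. We conclude from (7), again with $\varsigma/2$ in place of $\varsigma$ and $\vartheta$ close to one. ∎

**Proof of Proposition 3.3.** (a) For almost every $s$, the sequences $g_h(s)-g_0(s)^2$ and $\rho_\epsilon(h)g_h(s)$ are psd. Indeed, their Toeplitz matrices are limits of covariance matrices of consecutive values of $a_t$ and of $\epsilon_t$, respectively. Hence (3) holds with $p=g_0(s)$, for psd sequences $X$ and $Y$ equal to one at zero (take $X\equiv1$ if $p=1$). It follows that $\|\rho_\epsilon\|_m\le1/\{2g_0(s)-1\}$ whenever $g_0(s)>1/2$. Now let $g_0(s)$ approach $p^*$.

(b) Take $(r_t^0)\in\mathcal R(p^*,\delta)$, scaled so that $E\{(r_t^0)^2|r_t^0\ne0\}=1$. Put $r_t=v(t/n)\,\iota_tr_t^0$. Here the $\iota_t$ are independent Bernoulli variables with means $\min\{1,g_0(t/n)/p^*\}$, independent of $(r_t^0)$. Conditionally on non-zero returns at any finite set of dates, the $\epsilon_t$ at those dates have the same law as in the original process. Thus Assumption 2 holds with the same $\rho_\epsilon$. For $h\ge1$, the limiting pair probabilities are the original ones multiplied by $\{g_0(s)/p^*\}^2$, which gives Assumption 1. Independent thinning increases neither the moments nor the mixing coefficients, which gives Assumption 3. ∎

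**Proof of Proposition 4.1.** (a) Let $\eta_0=E(e_t^2|a_t=1)$. If $\eta_0=0$, there is no bias. Otherwise the common limit of the two estimators is $(\rho_y+\eta_0\rho_e)/(1+\eta_0)$, where

$$\rho_e(h)=\frac{E(a_te_ta_{t-h}e_{t-h})}{\eta_0g_h}.$$

This sequence has the form (3), with $Y$ psd and $Y(0)=1$. Hence $\|\rho_e\|_m\le\bar A_m$, and the bias is at most $\eta_0\|\rho_e-\rho_y\|_m\le\eta(1+\bar A_m)$.

(b) Take $(r_t^0)\in\mathcal R(p,\delta)$, scaled as in the previous proof. Let $(a_t)$ be its zero indicators and $\rho^0$ its corrected correlogram, and suppose that $V=\|\rho^0\|_{m'}\ge4$. Let $(z_t)$ be an independent centered Gaussian process with autocovariances $w_{m'}(h)$, and put $e_t=r_t^0z_t$. Then

$$E(e_te_{t-h})=g_hx(h),\qquad x=w_{m'}\rho^0 .$$

The trigonometric polynomial $f$ with coefficients $x(h)$ satisfies $\int f=1$ and $\int|f|=V$. Thus $\int f_-=(V-1)/2$.

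Let $\gamma=\max(1/\eta,V/2)$. Since $\gamma>\int f_-$, there is an even trigonometric polynomial $u\ge f_-$ with $\int u=\gamma$. Both $u$ and $u+f$ are nonnegative. Let $(y_t^1)$ and $(y_t^2)$ be centered Gaussian moving averages with these spectral densities, independent of $(r_t^0,z_t)$. Consider

$$r_t^1=a_t(y_t^1+e_t),\qquad r_t^2=a_ty_t^2 .$$

These models belong to $\mathcal R_\eta(p,\delta)$, with $\sigma_t^2$ equal to $\gamma$ and $\gamma+1$, and with relative noise variances $1/\gamma$ and $0$. They have the same zeros and the same autocovariances at every lag. A correlogram based estimator therefore has the same limit in both. On the other hand, the autocorrelations of the two signals satisfy

$$\rho_2-\rho_1=\frac{x-\rho_1}{\gamma+1}.$$

Put $\theta=(m'+1)/(m+1)\le1/4$. On the support of $x$ we have $w_m=1-\theta+\theta w_{m'}$. Hence

$$\|x\|_m=\int\big|(1-\theta)f+\theta F_{m'}*f\big|\ge(1-2\theta)V\ge V/2 .$$

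It follows that

$$\|\rho_2-\rho_1\|_m\ge\frac{V/2-1}{\gamma+1}\ge\frac V{8\gamma}=\frac18\min(2,\eta V).$$

The bias is at least half of this in one of the two models. Now let $V$ approach $A_{m'}$. ∎

The proof of Proposition 4.2 rests on the following inequality.

**Lemma.** *Let $D$ be a real symmetric circulant $L\times L$ matrix with zero diagonal. Let $\Pi=diag(a_1,\dots,a_L)$, where the $a_i$ are Bernoulli variables with mean $p>0$. Put $\mathcal E=E\|\Pi D\Pi\|_*$.*

*(a) If $E(a_ia_j)\ge c$ for all $i,j$, then $\mathcal E\ge\{p-\sqrt{(p-c)/2}\}\,\|D\|_*$.*

*(b) If $|cov(a_i,a_j)|\le pq\delta$ for all $i\ne j$, with $\delta=p^3/40$, then $\mathcal E\ge(p^2/10)\|D\|_*$.*

**Proof of the Lemma.** For psd matrices $U$ and $V$, the inequality of Powers and Størmer (1970) states that $\|U-V\|_*\ge\|U^{1/2}-V^{1/2}\|_F^2$. Equivalently,

$$\operatorname{tr}(U-V)_+\ge\operatorname{tr}U-\operatorname{tr}(U^{1/2}V^{1/2}).$$

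Let $H$ and $K$ be psd with $HK=0$, and take $U=\Pi H\Pi$ and $V=\Pi K\Pi$. We use the polar decompositions of $H^{1/2}\Pi$ and $K^{1/2}\Pi$, and then Hölder's inequality for Schatten norms with exponents $4,2,4$. This gives

$$\operatorname{tr}(U^{1/2}V^{1/2})\le\|H^{1/2}\Pi K^{1/2}\|_*\le(\operatorname{tr}H\operatorname{tr}K)^{1/4}\,\|H^{1/4}\Pi K^{1/4}\|_F .$$

Since $\operatorname{tr}(H^{1/2}K^{1/2})=0$, for any constant $\gamma$ we have

$$E\|H^{1/4}\Pi K^{1/4}\|_F^2=\sum_{i,j}\{E(a_ia_j)-\gamma\}(H^{1/2})_{ij}(K^{1/2})_{ij}.\tag{12}$$

If (12) is at most $\chi\sqrt{\operatorname{tr}H\operatorname{tr}K}$, then Jensen's inequality yields

$$E\operatorname{tr}(\Pi H\Pi-\Pi K\Pi)_+\ge p\operatorname{tr}H-\sqrt{\chi\operatorname{tr}H\operatorname{tr}K}.\tag{13}$$

(a) Take $H=D_+$ and $K=D_-$, which both have trace $\|D\|_*/2$. With $\gamma=(p+c)/2$, the Cauchy-Schwarz inequality allows $\chi=(p-c)/2$. Adding (13) to the same inequality for $-D$ proves the claim.

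(b) We may assume that $\|D\|_*=L$. Let $\tau=64/p^4$ and $\zeta=\delta+\tau^{-1/2}$. Write $D=D'+D''$, where $D'$ retains the eigenvalues of modulus greater than $\tau$.

Take $H=D'_+$, $K=D_-$ and $\gamma=p^2$. The off-diagonal terms of (12) contribute at most $p\delta\sqrt{\operatorname{tr}H\operatorname{tr}K}$. The matrices $H^{1/2}$ and $K^{1/2}$ are circulant, so the diagonal terms contribute at most $pL^{-1}\operatorname{tr}(H^{1/2})\operatorname{tr}(K^{1/2})$. Moreover,

$$\operatorname{tr}(H^{1/2})\le\frac{\operatorname{tr}H}{\sqrt\tau}\le\sqrt{\frac{L\operatorname{tr}H}\tau},\qquad\operatorname{tr}(K^{1/2})\le\sqrt{L\operatorname{tr}K}.$$

Thus $\chi=p\zeta$ is allowed, and the right side of (13) is at least $(p\operatorname{tr}H-\zeta\operatorname{tr}K)/2$. Since $D-(H-K)$ is psd, this is also a lower bound for $E\operatorname{tr}(\Pi D\Pi)_+$. Adding the same bound for $-D$, we get

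$$2\mathcal E\ge p\|D'\|_*-\zeta L.\tag{14}$$

Next, let $Z$ be the covariance matrix of $(a_i)$ minus $pq$ times the identity. As $D$ has zero diagonal, $E(\Pi D\Pi)=p^2D+Z\circ D$. Entrywise multiplication by a psd matrix multiplies the trace norm by at most its largest diagonal entry. Hence $\|Z\circ D'\|_*\le2p\|D'\|_*$. The entries of $Z$ are at most $p\delta$ in modulus, so

$$\|Z\circ D''\|_*\le\sqrt L\,p\delta\,\|D''\|_F\le p\delta\sqrt\tau\,L .$$

By convexity and (14),

$$\mathcal E\ge p^2L-2p\|D'\|_*-p\delta\sqrt\tau L\ge p^2L-4\mathcal E-2\zeta L-p\delta\sqrt\tau L .$$

Therefore $5\mathcal E/L\ge3p^2/4-2\delta-8\delta/p\ge p^2/2$. ∎

**Proof of Proposition 4.2.** Write $M=m+1$ and $\Pi_\emptyset=0$. By Assumption 3, the summands of $\widehat C_S$ are uniformly integrable and mixing. Truncation and the covariance inequality for bounded mixing variables then give $\widehat C_S-E\widehat C_S=o_p(1)$. Since $v$ is piecewise Lipschitz, replacing $\sigma_{t-j}$ by $\sigma_t$ in $E\widehat C_S$ costs $o(1)$. Assumption 4 now yields

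$$\widehat C_S=\beta_S\Pi_ST(\rho_y)\Pi_S+R_S+o_p(1),\qquad\beta_S=\frac1n\sum_{t=M}^n\sigma_t^2P(S_t=S).$$

The matrices $R_S$ come from the noise. They are psd, and

$$\sum_S\operatorname{tr}R_S\le M\eta\int v^2g_0+o(1).$$

Taking traces gives $\hat\beta_S=\beta_S+\operatorname{tr}R_S/|S|+o_p(1)$. Hence $\widehat Q(\rho_y)\le2\sum_S\operatorname{tr}R_S+o_p(1)$.

Define the seminorm

$$\Psi_n(x)=\frac1M\sum_S\beta_S\|\Pi_ST(x)\Pi_S\|_*=\frac1{Mn}\sum_{t=M}^n\sigma_t^2\,E\|\Pi_{S_t}T(x)\Pi_{S_t}\|_* .$$

We have $\widehat Q(\hat\rho_{tr})\le\widehat Q(\rho_y)$ and $\beta_S\le\hat\beta_S+o_p(1)$, and the entries of $\hat\rho_{tr}$ are bounded by one. The triangle inequality therefore gives

$$\Psi_n(\hat\rho_{tr}-\rho_y)\le4\eta\int v^2g_0+o_p(1).\tag{15}$$

It remains to bound $\Psi_n$ from below. Fix $x$ with $x(0)=0$, and $L>2m$. Let $D_L$ be the $L\times L$ circulant matrix with entry $w_m(h)x(h)$ at cyclic lag $h$. Its eigenvalues are the $f_x(j/L)$, so $\|D_L\|_*/L\to\|x\|_m$ as $L\to\infty$.

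Place $L-m$ copies of $T(x)/M$ at the successive positions along the diagonal of an $L\times L$ matrix, and add them. The sum agrees with $D_L$ outside the four $m\times m$ corners. The difference has trace norm at most some $C$ that is free of $L$. With $\Pi^{(u)}=diag(a_u,\dots,a_{u-L+1})$, the triangle inequality gives

$$\frac1M\sum_{t=u-L+M}^u\|\Pi_{S_t}T(x)\Pi_{S_t}\|_*\ge\|\Pi^{(u)}D_L\Pi^{(u)}\|_*-C .$$

Each $t$ occurs for at most $L$ values of $u$. Using the regularity of $v$ again, we obtain, for fixed $L$,

$$\Psi_n(x)\ge\frac1{nL}\sum_{u=L}^n\sigma_u^2\big\{E\|\Pi^{(u)}D_L\Pi^{(u)}\|_*-C\big\}-o(1).$$

For almost every $s$, as $u/n\to s$, every limit point of the law of $\Pi^{(u)}$ has marginal probabilities $g_0(s)$ and pair probabilities $g_{|i-j|}(s)$. By the Lemma, the lower limit of the expectation is at least $\mu(s)\|D_L\|_*$. Applying Fatou's lemma and then letting $L\to\infty$, we get

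$$\liminf_n\Psi_n(x)\ge\|x\|_m\int v^2\mu .$$

The $\Psi_n$ are equi-Lipschitz, so this bound holds uniformly on the compact set $\{x(0)=0,\ \max_{h\le m}|x(h)|\le2\}$. Together with (15), it proves the first statement.

For the second statement, $\mu\ge p^2/10$ on the stated class, and the error never exceeds 2 by (2). ∎

**Proof of Proposition 4.3.** Let $\theta=\frac12\min(1,\eta/p)$. Let $(a_t)$ be iid Bernoulli with mean $p$, and let $(z_t)$ be iid standard Gaussian. Let $(y_t^\pm)$ be centered Gaussian MA(1) processes with unit variance and first autocorrelation $\pm\theta$. Take all these sequences independent, and set

$$e_t^\pm=\sqrt\theta\,(a_{t-1}z_t\mp a_{t+1}z_{t+1}),\qquad r_t^\pm=a_t(y_t^\pm+e_t^\pm).$$

Then $E\{(e_t^\pm)^2|a_t=1\}=2\theta p\le\eta$, and both models belong to $\mathcal R_\eta(p,\delta)$.

Given $a$, the covariance of $e_t^\pm$ and $e_{t+1}^\pm$ is $\mp\theta a_ta_{t+1}$. It cancels that of the signal whenever both returns are non-zero. So in both models the returns are, given $a$, independent centered Gaussian variables with variances $a_t(1+\theta a_{t-1}+\theta a_{t+1})$. The two laws of $(r_t)$ therefore coincide, while

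$$\|\rho_y^+-\rho_y^-\|_m=\frac{4\theta m}{m+1}\int_0^1|\cos2\pi\lambda|\,d\lambda\ge\frac{4\theta}\pi .$$

No value of an estimator lies at distance less than $2\theta/\pi$ from both sequences, which gives the last statement. ∎
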